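# Maximal Breakdown Point with $2^{\delta p}$ Resampled Candidates for Samples of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $p$ regressors, the usual resampling scheme needs about $2^p$ subsamples to reach a breakdown point near $1/2$. We show that this exponent is not necessary. For every $\delta>0$ there is a constant $C$ such that, if $p\ge C$ and the sample size is at least $Cp$, an equivariant resampled τ-estimate with $O(2^{\delta p})$ candidates attains the maximal finite sample breakdown point with probability arbitrarily close to 1. Each candidate takes polynomially many exact real operations. The clean points need only be in general position, and the outliers are arbitrary. The same holds for a resampled minimum volume ellipsoid. The constant $C$ is doubly exponential in a power of $1/\delta$, so the result concerns the exponent and does not give a practical algorithm.

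**Key Words**

Resampling; breakdown point; τ-estimates; minimum volume ellipsoid; computational complexity.

## 1 Introduction

High breakdown regression estimates are usually computed by resampling. Following Rousseeuw (1984), one fits hyperplanes to $N$ random subsets of $p$ observations and keeps the fit with the smallest residual scale. Adrover and Bianco (1995) proved that the resampled τ-estimate keeps the breakdown point of the exact one, with probability at least that of drawing one subset free of outliers. With a fraction $\epsilon$ of outliers this calls for about $(1-\epsilon)^{-p}$ subsets. The same count governs RANSAC (Fischler and Bolles, 1981).

Several attempts have been made to avoid this cost. Hawkins and Olive (2002) showed how the scheme fails when $N$ is too small. Peña and Yohai (1999) and Christidis and Salibián-Barrera (2026) proposed fast starting values, without a guarantee of high breakdown for all samples in general position. Polynomial time methods exist under moment or anti-concentration conditions on the clean design; see Karmalkar, Klivans and Kothari (2019) and Hopkins and Tiegel (2026). Under general position alone, the polynomial time method of Hardt and Moitra (2013) recovers a hyperplane from a fraction of outliers of order $1/p$.

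The aim of this paper is to show that $2^p$ can be replaced by $2^{\delta p}$, for any $\delta>0$, once $p$ and $n/p$ exceed a constant depending on $\delta$. The only condition on the clean data is general position. We know of no earlier improvement of the exponent in this setting.

Let $z_i=(x_i',y_i)'$, $i=1,\dots,n$, with $x_i\in\Re^p$. Put $d=p+1$ and $r_i(\theta)=y_i-x_i'\theta$. For $0<b\le 1/2$, the M-scale and the τ-scale of Yohai and Zamar (1988) are

$$s_n(\theta)=\inf\Big\{s>0:\frac1n\sum_i\rho_1\Big(\frac{r_i(\theta)}s\Big)\le b\Big\},\qquad \tau_n^2(\theta)=\frac{s_n^2(\theta)}n\sum_i\rho_2\Big(\frac{r_i(\theta)}{s_n(\theta)}\Big),$$

with $\tau_n=0$ when $s_n=0$. We assume:

**A1:** $\rho_1$ and $\rho_2$ are even, vanish at 0 and are continuous at 0.

**A2:** They are non-decreasing on $[0,\infty)$ and equal 1 on $[c,\infty)$ for some $c$.

**A3:** $\rho_2(t)>0$ for $t\ne0$.

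We keep the rule of minimizing $\tau_n$ over random candidates and change how the candidates are drawn. The new scheme maintains a probability on the sample and raises the mass of the clean points in steps. A gain $\Delta$ is obtained with probability $e^{-\eta\Delta p}$, where $\eta$ is as small as we wish. The main obstacle is that outliers may lie at many scales, so that only about $n/p$ of them are visible at any one scale. Lemma 2 deals with all these scales at once.

Several ingredients come from earlier work. The standardization is that of Forster (2002), used for this problem by Hardt and Moitra. Density increments driven by Gaussian vectors appear in Lovett (2016) and Barak, Kothari and Steurer (2017). Lemma 3 combines a discrete form of the measure decomposition of Eldan (2020) with an identity of the kind used by Blanchard et al. (2006). Lemma 5 is a variant of Pietsch factorization (see Tropp, 2009). Lemma 6 uses spectrally constrained weights (see Diakonikolas and Kane, 2023) and deletion by leverage (Dunagan and Vempala, 2004).

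Throughout, $I$ is the unknown set of clean indices, $\mathrm{Id}$ is the identity, and $\preceq$ is the positive semidefinite order. For a measure $\nu$ on the sample we write $\nu(\phi)=\int\phi\,d\nu$ and $\Sigma_\nu=\int zz'\,d\nu$, and $\|\nu\|_\infty$ is its largest atom. The notation $O(\cdot)$ hides absolute constants. Arithmetic is exact. Elementary functions and random draws have unit cost, and spectral decompositions have polynomial cost.

Section 2 gives the breakdown results. Section 3 constructs the candidates. The lemmas are proved in the Appendix.

## 2 Breakdown Point

Let $Z_{n,m}$ be obtained from a sample $Z_n$ by replacing $m$ points arbitrarily. As in Maronna and Yohai (1993), a randomized estimate resists $m$ outliers with probability $\Pi$ if some bound, not depending on the outliers, holds with probability at least $\Pi$ at every $Z_{n,m}$. The results of this section rest on the following theorem, which is proved in Section 3.

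**Theorem 1** *There is an absolute constant $k_0$ with the following property. Let $0<\alpha\le1$, $0<\delta\le1/2$ and $C=\exp\exp\{(\alpha\delta)^{-k_0}\}$. For $p\ge C$ and $n\ge Cp$ there is a randomized procedure that takes $O(n)+p^{O(1)}$ operations and returns a positive semidefinite $d\times d$ matrix $Q$, or nothing. With its random numbers fixed, replacing each $z_i$ by $Az_i$, $A$ nonsingular, replaces $Q$ by $AQA'$. For every sample and every $I$ with $|I|\ge\alpha n$:*

*(a) If any $p$ of the $x_i$, $i\in I$, are linearly independent, then with probability at least $2^{-\delta p}$ the function $\theta\mapsto(-\theta',1)Q(-\theta',1)'$ has a unique minimizer $\hat\theta$, and*

$$\|\hat\theta-\theta\|\le K\max_{i\in I}|r_i(\theta)|\quad\text{for all }\theta. \tag{1}$$

*(b) If any $d$ of the $z_i$, $i\in I$, are linearly independent, then with probability at least $2^{-\delta p}$ the matrix $Q$ is positive definite with condition number at most $K$.*

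*Here $K$ depends only on $\alpha$, $\delta$ and the clean points.*

Take $\alpha=1/2$ and run the procedure $N$ times independently. Let $T_n$ minimize $\tau_n$ over the least squares estimate and the resulting vectors $\hat\theta$, with ties broken by order. Then $T_n$ is regression, scale and affine equivariant.

**Theorem 2** *Assume (A1)–(A3), $p\ge C$ and $n\ge Cp$. Suppose that any $p$ of the $x_i$ in $Z_n$ are linearly independent. If $m<nb$ and $m+\lfloor nb\rfloor\le n-p$, then $T_n$ resists $m$ outliers with probability $1-\exp(-N2^{-\delta p})$.*

*In particular, if $nb=\lfloor(n-p)/2\rfloor+1/2$, it attains with this probability the breakdown point $(\lfloor(n-p)/2\rfloor+1)/n$.*

This value is the upper bound for regression equivariant estimates (Rousseeuw and Leroy, 1987).

**Proof:** With the stated probability some candidate $\hat\theta$ satisfies (1), so its clean residuals are bounded. Since $m<nb$, (A1) shows that $s_n(\hat\theta)$ is bounded. Hence so is $\tau_n(T_n)\le\tau_n(\hat\theta)\le s_n(\hat\theta)$.

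Choose $t_0>0$ with $\rho_1(2t_0)\le b/2$. If $s=s_n(\theta)>0$, the mean of $\rho_1(2r_i/s)$ exceeds $b$. So at least $nb/2$ residuals satisfy $|r_i|\ge t_0s$, and $\tau_n^2(\theta)\ge b\rho_2(t_0)s^2/2$. By (A3), $s_n(T_n)<s_1$ for a constant $s_1$.

At most $\lfloor nb\rfloor$ residuals of $T_n$ exceed $cs_1$ in absolute value. Thus at least $n-m-\lfloor nb\rfloor\ge p$ clean points have bounded residuals, and this bounds $T_n$. □

For location and scatter, let the data be $x_1,\dots,x_n$ and put $z_i=(x_i',1)'$. Rescale each positive definite output so that

$$Q=\begin{pmatrix}V+tt'&t\\ t'&1\end{pmatrix}.$$

For each such pair $(t,V)$, and for the sample mean and covariance, take the smallest ellipsoid with that center and shape covering $\lfloor(n+p+1)/2\rfloor$ points. The estimate is the ellipsoid of least volume among these. It is affine equivariant.

**Theorem 3** *Let $p\ge C$ and $n\ge Cp$, and suppose that any $p+1$ points of the original sample are affinely independent. If $m<\lfloor(n-p+1)/2\rfloor$, then with probability at least $1-\exp(-N2^{-\delta p})$ the center of the ellipsoid is bounded and its axes are bounded away from 0 and $\infty$, by constants not depending on the outliers.*

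This range of $m$ is the largest possible for affine equivariant scatter estimates (Davies, 1987).

**Proof:** By Theorem 1(b), some candidate has $\|t\|\le K$ and the eigenvalues of $V$ in $[1/K,K]$. There are at least $\lfloor(n+p+1)/2\rfloor$ clean points, so its ellipsoid has bounded volume. Hence so does the selected one. The selected ellipsoid contains $p+1$ clean points, and therefore a ball of fixed radius inside their simplex. This bounds its axes from below. The volume then bounds the axes from above, and the center is bounded as well. □

**Remark 1** *If $\min(p,n/p)\to\infty$, we may let $\delta\to0$, and $2^{o(p)}$ candidates suffice. Explicitly, $\delta$ can be taken of order $(\log\log\min(p,n/p))^{-1/k_0}$. The usual scheme needs $2^{(1-o(1))p}$ subsets in this regime, because a single response sent to infinity makes every fit through it unbounded.*

## 3 Probability of a Good Candidate

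Put $\alpha_0=\alpha/3$, $h=(\alpha\delta)^{k_1}$ for a large absolute constant $k_1$, and $\gamma=h^{50}$. The proof of Theorem 1 first reduces the sample to $n\le d^2$ points, and we assume this from now on. Since $p\ge C$, the terms written $o(1)$ are smaller than every power of $h$ that occurs.

We say that an object with a given property can be *guessed at cost* $s$ if a randomized polynomial time procedure returns one with probability at least $e^{-sd}$. The procedure sees the points, the current probability and the objects already produced. It does not see $I$ or anything defined from $I$. Costs of successive guesses add, and choosing among polynomially many alternatives costs $o(1)$. After a wrong guess, a procedure is stopped at its time bound.

A probability $\mu$ is *standard* if $\|z\|^2=d$ on its support and $\Sigma_\mu=\mathrm{Id}$.

**Lemma 1** *Suppose that any $d-1$ clean points are linearly independent, $\mu(I)\ge\alpha_0$ and $\|\mu\|_\infty\le\alpha_0^2/(4d)$. In polynomial time one finds either a hyperplane through 0 containing $d$ clean points, or a nonsingular $A$ and a probability $\tilde\mu$ such that:*

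- *$\tilde\mu$ is standard for the points $Az_i/l_i$, where $l_i=\|Az_i\|/\sqrt d$;*
- *$\tilde\mu(I)\ge\mu(I)-1/n$ and $\|\tilde\mu\|_\infty\le3\|\mu\|_\infty/\alpha_0$.*

For a standard $\mu$ and an unknown set $R$ with $\gamma\le\mu(R)\le2\gamma$, define

$$\beta=\sup_{\|v\|=1}\Big(\int_R|v'z|\,d\mu\Big)^2\le2\gamma .$$

The next lemma recovers the shape of the data outside $R$, however large the points of $R$ are in comparison.

**Lemma 2** *A positive semidefinite $Q$ can be guessed at cost $6h\gamma+h^{-8}\beta$ such that*

*(i) $\mu\{z\notin R: zz'\not\preceq dQ\}\le\gamma^6$;*

*(ii) $v'Qv\le\gamma^{-15}\max_{z\notin R}(v'z)^2$ for all $v$, the maximum being over the support of $\mu$.*

Once the scale is known, the following lemma separates large residuals from small ones at an arbitrarily small cost.

**Lemma 3** *For $0<\zeta<1/2$ there is $\sigma(\zeta)\in(0,1/4]$ with the following property. Let $B\ge1$, $0<s<1$ and $d\ge C_1=\exp\exp\{(B/(s\zeta))^{O(1)}\}$. Let $\nu$ be a known probability on points with $\|z\|^2\le d$. Suppose that an unknown $w$ with $\|w\|^2\le B$ satisfies $|w'z|\le\sigma(\zeta)$ on $I$, and that for some $\alpha_1\in[0,1]$*

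$$\nu(I)\ge\alpha_1\,\nu(|w'z|<1)+\zeta .$$

*Then a probability $\nu_1\le C_1\nu$ with $\nu_1(I)\ge\alpha_1$ can be guessed at cost $s$.*

For a standard $\mu$ and a probability $\pi$, let $\pi^*$ be the probability with density $z'\Sigma_\pi z/d$ with respect to $\mu$. The map $\pi\mapsto\pi^*$ is linear, and $\mu^*=\mu$.

**Lemma 4** *Let $\pi\le\Lambda\mu$ be an unknown probability, with $\Lambda$ known, and let $\gamma^3\le s\le\gamma$. At cost $s\log\Lambda+o(1)$ one can guess a probability $\nu\le8s^{-1}(\Lambda+s^{-1})\mu$ with $|\nu(E)-\pi^*(E)|\le2s$ for $E=I$ and $E=R$.*

These lemmas give the basic step. Put $\sigma=\sigma(\gamma^2/2)$.

**Proposition 1** *Let $\mu$ be standard, $\bar\alpha=\mu(I)\ge\alpha_0$ and $\gamma\le\mu(R)\le2\gamma$. Suppose that, on the support of $\mu$, some $w$ satisfies $|w'z|\ge1$ on $R$, $|w'z|\le1$ outside $R$, and $|w'z|\le\sigma$ on $I$. Then for some $\Delta\ge\gamma^2$, a probability $\mu_1\le C_2\mu$ with $\mu_1(I)\ge\bar\alpha+\Delta$ can be guessed at cost $\sqrt h\,\Delta$. Here $C_2=\exp\exp(h^{-O(1)})$.*

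**Proof:** Note that $I\subset R^c$. We begin with two facts.

*(F1) Given $Q$ as in Lemma 2 and a probability $\nu\le\gamma^{-3}\mu$ with $\nu(I)\ge\alpha_1\nu(R^c)+\gamma^2$, $\alpha_1\ge0$, a probability $\mu_1\le C_2\mu$ with $\mu_1(I)\ge\alpha_1$ can be guessed at cost $\gamma^3$.*

Indeed, $\alpha_1\le1$. Condition $\nu$ on $\{zz'\preceq dQ\}$. This discards clean mass at most $\gamma^3$, so the hypothesis persists with $\gamma^2/2$ in place of $\gamma^2$. Let $Q^+$ be the pseudoinverse. The points $(Q^+)^{1/2}z$ have squared norm at most $d$. The vector $Q^{1/2}w$ has squared norm at most $\gamma^{-15}$, and its inner products with these points equal $w'z$. Lemma 3 now applies.

*(F2) The proposition holds if one can guess, at cost $h^{42}$, a probability $\nu\le\gamma^{-3}\mu$ with $\nu(R)\ge\varrho$ and $\nu(I)\ge\bar\alpha(1-\varrho/2)$ for some $\varrho\ge h^{38}/2$.*

Indeed, $Q$ costs at most $3h^{42}$, since $\beta\le2\gamma$. Moreover

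$$\nu(I)-\bar\alpha(1+\varrho/4)\nu(R^c)\ge\bar\alpha\varrho/4\ge\gamma^2 .$$

So (F1) gives $\Delta=\bar\alpha h^{38}/8$ at total cost $5h^{42}\le\sqrt h\,\Delta$.

Put $\pi=\mu(\cdot\mid R)$ and $\Sigma_R=\int_Rzz'\,d\mu$, so that $\pi^*(R)=\operatorname{tr}(\Sigma_R^2)/(\mu(R)d)$. There are three cases, and the procedure picks among the alternatives at random.

*Case 1: $\beta\le h^9\gamma$.* Then $Q$ costs at most $7h\gamma$. Apply (F1) with $\nu=\mu$ and $\alpha_1=\bar\alpha(1+\gamma/2)$. This gives $\Delta=\bar\alpha\gamma/2$ at cost $8h\gamma\le\sqrt h\,\Delta$.

*Case 2: $\pi^*(R)\ge h^{38}$.* If $\pi^*(I)\ge\bar\alpha(1-h^{38}/8)$, apply Lemma 4 with $\Lambda=1/\gamma$ and $s=\gamma$. It provides the $\nu$ of (F2), with $\varrho=h^{38}/2$.

Otherwise let $\pi_1=\mu(\cdot\mid R^c)$. Since $\mu=\mu(R)\pi^*+\mu(R^c)\pi_1^*$,

$$\pi_1^*(I)\ge\bar\alpha+\bar\alpha\gamma h^{38}/8\ge\bar\alpha+2\gamma^2 .$$

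Lemma 4 with $\Lambda=2$ and $s=\gamma^3$ gives $\Delta=\gamma^2$ at cost $\gamma^3$.

*Case 3: $\beta>h^9\gamma$ and $\operatorname{tr}(\Sigma_R^2)<2h^{38}\gamma d$.* By the definition of $\beta$ there are signs $\psi(z)$ such that $u=\int_R\psi z\,d\mu$ has $\|u\|^2=\beta$. Put $L=\beta/(4\gamma)$ and $R_0=\{z\in R:|u'z|\ge L\}$. Then

$$\beta=\int_R\psi\,u'z\,d\mu\le2\gamma L+\sqrt{\beta\,\mu(R_0)},$$

so $\mu(R_0)\ge\beta/4$.

Draw $j=\lceil h\beta d\rceil$ points independently from $\pi$, and let $\tilde u$ be $\mu(R)$ times the average of their values of $\psi z$. For $M\succeq0$,

$$E(\tilde u-u)'M(\tilde u-u)\le\mu(R)\operatorname{tr}(M\Sigma_R)/j .$$

Taking $M=\mathrm{Id}$ and $M=\Sigma_R$, with probability at least $1/2$ we have

$$\|\tilde u-u\|^2\le\frac{16\gamma^2}{h\beta},\qquad\int_R((\tilde u-u)'z)^2d\mu\le\frac{16h^{37}\gamma^2}\beta .$$

Let $F=\{|\tilde u'z|\ge L/2\}$. Chebyshev's inequality gives

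$$\mu(F)=O\Big(\frac{\gamma^4}{h\beta^3}\Big)\le\frac12,\qquad\mu(R_0\setminus F)\le\frac{1024h^{37}\gamma^4}{\beta^3}\le\frac\beta8 .$$

Hence $\mu(F\cap R)\ge\beta/8$ and $\varrho=\mu(R\mid F)\ge h^{38}$.

Such a set $F$ can be guessed at cost $2h\beta\log(1/\gamma)$. Draw the points from $\mu\ge\gamma\pi$, and choose $j$, the signs and the position of the threshold at random.

If $\mu(I\mid F)\ge\bar\alpha(1-\varrho/2)$, apply (F2) to $\mu(\cdot\mid F)$. Otherwise

$$\mu(I\mid F^c)\ge\bar\alpha+\bar\alpha\,\mu(F\cap R)/2,$$

and $\mu_1=\mu(\cdot\mid F^c)$ gives $\Delta=\bar\alpha\beta/16$ at cost below $\sqrt h\,\Delta$. One of these two alternatives holds for at least half of the successful draws. □

**Proof of Theorem 1:** *The procedure.* Keep a random subset of $\lceil Cp\rceil$ points, whose size we again call $n$. With probability at least $\alpha/2$ its clean fraction is at least $\alpha/2$. If these points do not span $\Re^d$, return $\sum z_iz_i'$. Otherwise compute in the basis formed by the first $d$ independent points, and transform the output back. This makes the procedure equivariant.

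Start with $\mu$ uniform and perform at most $2\gamma^{-2}+1$ rounds. In each round apply Lemma 1. If it gives a hyperplane, return the sum of $z_iz_i'$ over the points in it. Otherwise replace $\mu$ by $\tilde\mu$ and toss a coin to choose between two moves on the standardized points:

- *Stop:* run the procedure of Lemma 2 and return its matrix.
- *Continue:* run the procedure of Proposition 1 and start the next round with $\mu_1$.

A successful round multiplies $\|\mu\|_\infty$ by at most $3C_2/\alpha_0$. So if $k_0$ is large enough, $\|\mu\|_\infty\le\gamma^3/d$ throughout.

Under the hypothesis of (b), no hyperplane contains $d$ clean points. Under that of (a), a returned hyperplane yields the exact fit through $p$ clean points, which satisfies (1).

We show below that in every other round with clean mass at least $\alpha/2$, one of two things is true. Either stopping succeeds at cost $h$, or Proposition 1 applies to a subset of $I$ that omits fewer than $d$ points. In the second case, counting the coin and the losses $1/n$ and $\gamma^3$, the clean mass rises by $\Delta/2$ at cost $2\sqrt h\,\Delta$. The clean mass cannot exceed 1. By backward induction on the rounds, the total cost is therefore at most $h+4\sqrt h+o(1)\le\delta/2$. Since $e^{-\delta d/2}\ge2^{-\delta p}$, this proves the theorem.

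From here on, only indices in the support of $\mu$ are considered. For a function $e$ of the index, order the indices by decreasing $|e_i|$. Let $R(e)$ be the shortest initial segment of mass at least $\gamma$, and let $t(e)$ be the minimum of $|e_i|$ over it.

In the original coordinates, Lemma 2 with $R=R(e)$ gives a matrix $Q$ and a set $J$ of at least $d$ clean indices such that

$$z_iz_i'\preceq d\,l_i^2Q\quad(i\in J),\qquad v'Qv\le\gamma^{-15}\max_{i\notin R}(v'z_i/l_i)^2 . \tag{2}$$

*Part (a).* Let $J_0$ consist of the $p$ clean indices with smallest $l_i$, and let $\theta_0$ fit them exactly. Put $r_i=r_i(\theta_0)$, $e_i=r_i/l_i$ and $t=t(e)$. The function $e$ is linear in the standardized points. If $t>0$ and $|e_i|\le\sigma t$ on $I$, Proposition 1 applies.

Otherwise we stop. By (2), $\hat\theta$ is unique, and comparison with $\theta_0$ gives

$$|r_i(\hat\theta)|\le\sqrt{d\gamma^{-15}}\;t\,l_i\qquad(i\in J). \tag{3}$$

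If $t>0$, some clean $j$ has $|r_j|>\sigma t\,l_j$. Then $j\notin J_0$, so $l_k\le l_j$ for $k\in J_0$.

For clean $i$ write $x_i=\sum_{k\in J_0}\lambda_{ik}x_k$. We have $\sum_k|\lambda_{ik}|\le\Lambda$ for a constant $\Lambda$ depending only on the clean points. With $f=(0,\dots,0,1)'$,

$$z_i=\sum_{k\in J_0}\lambda_{ik}z_k+r_if .$$

Apply the norm $\|A\cdot\|/\sqrt d$ to this identity. For $i=j$ we get $|r_j|\,\|Af\|/\sqrt d\le(1+\Lambda)l_j$. For general $i$ we then get

$$l_i\le\Lambda l_j+(1+\Lambda)l_j|r_i|/|r_j| .$$

Therefore $t\,l_i\le\sigma^{-1}(1+2\Lambda)\max_I|r_k|$, and this is also true when $t=0$.

Finally, $\max_I|r_k|\le(1+\Lambda)\max_I|r_k(\theta)|$ for every $\theta$. By (3), $|x_i'(\hat\theta-\theta)|$ is at most a constant times $\max_I|r_k(\theta)|$ for $p$ linearly independent $x_i$. This gives (1).

*Part (b).* There is $\kappa_0>0$, depending only on the clean points, such that for every unit $v$ fewer than $d$ clean points have $|v'z_i|<\kappa_0\|z_i\|$. Put $u_i=\|A\|z_i/\|Az_i\|$, so that $\|u_i\|\ge1$. Taking for $v$ a top singular vector of $A$, we see that $\|u_i\|\le1/\kappa_0$ on a set $I_1\subset I$ omitting fewer than $d$ points.

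Let $t_1=t(\|u\|)$ and $K_1=2n\sqrt d/(\sigma\kappa_0)$. If $t_1\le K_1$, we stop, with $R=R(\|u\|)$. By (2), the eigenvalues of $\|A\|^2Q$ lie between $\kappa_0^2$ and $d\gamma^{-15}K_1^2$.

If $t_1>K_1$, choose a unit $w$ with $|w'u_i|\ge\|u_i\|/(2n\sqrt d)$ for all $i$. A uniformly random $w$ has this property with probability at least $1/2$. For $e_i=w'u_i$ we get $t(e)\ge1/(\sigma\kappa_0)$, so $|e_i|\le\sigma t(e)$ on $I_1$. Proposition 1 applies to $I_1$. □

**Remark 2** *Theorems 3 and 4 of Adrover and Bianco (1995) require of the candidate set only that it contain a consistent, respectively $\sqrt n$-consistent, vector. For fixed $p$ and $b$, our set meets this requirement whenever least squares is $\sqrt n$-consistent.*

**Remark 3** *The bound $K$ may grow with $p$. We make no claim about maximum bias, bit complexity, or samples with $n<Cp$.*

## 4 Appendix

We use three published results.

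**(R1)** (Dadush and Ramachandran, 2024, Theorem 2.4.) Let $\mu_i>0$ sum to 1, and let $z_1,\dots,z_n$ span $\Re^d$. In polynomially many operations one finds either a subspace $E$ with $\mu(E)>\dim E/d$, or numbers $s_i>0$ such that the leverages $\ell_i=s_iz_i'(\sum_js_jz_jz_j')^{-1}z_i$ satisfy $\|\ell-d\mu\|\le n^{-2}$.

**(R2)** (Cohen, Nelson and Woodruff, 2016, Section 4.) Suppose $\|\sum\xi_i\xi_i'\|\le4$, $\sum\|\xi_i\|^2\le k$ with $k\ge1$, and $0<\eta<1/2$. Then there are $s_i\ge0$, of which $O(k/\eta^2)$ are nonzero, with $\|\sum(s_i-1)\xi_i\xi_i'\|\le\eta$.

**(R3)** (Nesterov, 1998.) For a positive semidefinite quadratic form on $[-1,1]^n$, a point attaining at least half of the maximum can be found in polynomial time, with exponentially small failure probability.

**Proof of Lemma 1:** Delete the zero vectors, none of which is clean. Apply (R1) to the normalized remaining measure; if the remaining points do not span $\Re^d$, take $E$ to be their span. Whenever a subspace $E$ of dimension $j\le d-2$ appears, delete its points and repeat.

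Suppose that the remaining mass is at least $\alpha_0/2$. Then $E$ has mass at least $j\alpha_0/(2d)$ and contains at most $j$ clean points. So a proportion at most $\alpha_0/2$ of its mass is clean. By induction the remaining clean mass stays at least $\alpha_0/2$, and the clean fraction does not decrease.

If $\dim E=d-1$, then $E$ has normalized clean mass at least $\alpha_0-1/d\ge\alpha_0/2$. The normalized atoms are at most $\alpha_0/(2d)$, so $E$ contains $d$ clean points.

If (R1) returns the numbers $s_i$, take $A=(\sum s_jz_jz_j')^{-1/2}$ and $\tilde\mu=\ell/d$. □

**Lemma 5** *Let $\nu$ be a finite measure on finitely many vectors, $P$ a positive definite quadratic form and $\varepsilon>0$. Suppose that*

$$\int\min\{(v'z)^2,P(v)/\varepsilon\}\,d\nu\le P(v)\quad\text{for all }v.$$

*Then there is a function $\chi$ with values in $[0,1]$ such that $\nu(\chi)\le c_0\varepsilon$ and $\int(1-\chi)(v'z)^2d\nu\le c_0P(v)$ for all $v$, where $c_0=10^4$.*

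**Proof:** Assume $P(v)=\|v\|^2$. Let $X\succeq0$ have trace 1 and let $v\sim N(0,X)$. By the Paley–Zygmund inequality, $\|v\|^2\ge1/2$ with probability at least $1/12$. Also $(v'z)^2<z'Xz/400$ with probability less than $1/24$. Averaging the hypothesis over $v$ gives $\int\min\{z'Xz,1/\varepsilon\}\,d\nu\le c_0$.

The left side is the minimum over $\chi$ of $\int[(1-\chi)z'Xz+\chi/\varepsilon]\,d\nu$, which is affine in $X$ and in $\chi$. By the minimax theorem, one $\chi$ serves for all $X$. □

For points $z_1,\dots,z_{n_1}$ and weights $a_i\ge0$, put

$$\langle u,v\rangle_a=\frac1{n_1}\sum_ia_i(u'z_i)(v'z_i),\qquad|v|_a^2=\langle v,v\rangle_a .$$

Sets are identified with their indicators, and $|v|_1$ refers to unit weights.

**Lemma 6** *Let $S\subset\{1,\dots,n_1\}$. Let $U$ be a subspace on which $|\cdot|_S$ is a norm, and put $V=\{v:\langle v,u\rangle_S=0\text{ for all }u\in U\}$. Suppose that $M,M_1\ge2$, $f\le1/(1000M)$, and that weights $c$ satisfy*

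$$|u|_{S^c}^2\le f|u|_S^2,\quad|u|_c^2\le M|u|_S^2\quad(u\in U),\qquad|v|_S^2\le|v|_c^2\le M_1|v|_S^2\quad(v\in V).$$

*From $U$, $c$ and $f$, without knowing $S$, one computes in time polynomial in $n_1$, $d$ and $1/f$ a quadratic form $P$ with $|v|_S^2\le P(v)\le16M_1|v|_S^2$ for all $v$.*

**Proof:** Suppose that we have a form $P\ge|\cdot|_S^2$. Call $i$ *excluded* if $(v'z_i)^2/n_1>P(v)$ for some $v$. No index of $S$ is excluded. Find $a\in[0,1]^{n_1}$, vanishing at the excluded indices, with

$$|v|_a^2\le2P(v)\ \text{ for all }v,\qquad|u|_{1-a}^2\le2f|u|_1^2\ \text{ for }u\in U .$$

The indicator of $S$ satisfies both inequalities without the factors 2. The two constraints are convex, and after normalization they are $1/f$-Lipschitz in each free coordinate. So the subgradient method finds $a$ in polynomial time.

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_a$-orthogonal projection onto $U$. Write $\tilde v=v-\Pi v=v_*+u$, with $v_*\in V$ and $u\in U$. Since $\langle\tilde v,u\rangle_a=0$,

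$$|u|_S^2=\langle\tilde v,u\rangle_S=\langle\tilde v,u\rangle_{(1-a)1_S}-\langle\tilde v,u\rangle_{a1_{S^c}}\le\sqrt f\,|u|_S\,(2|\tilde v|_S+|\tilde v|_a).$$

Here $|\tilde v|_a\le\sqrt{2P(v)}$ and $|\tilde v|_S\le\sqrt{P(v)}+|u|_S$. It follows that $|u|_S^2\le16fP(v)$.

Define the computable form

$$P^+(v)=2|\tilde v|_c^2+2|\Pi v|_1^2+P(v)/4 .$$

From $|v|_S^2=|v_*|_S^2+|\Pi v+u|_S^2$ and the hypotheses we get

$$|v|_S^2\le2|\tilde v|_c^2+2|\Pi v|_1^2+(2M+2)|u|_S^2\le P^+(v),$$

$$P^+(v)\le4M_1|v|_S^2+(4M+8)|u|_S^2+P(v)/4\le4M_1|v|_S^2+P(v)/2 .$$

Maintain a set $J\supset S$, initially all indices. Start from $P=|\cdot|_J^2$ and iterate $P\mapsto P^+$ for $\lceil\log_2(2n_1)\rceil$ steps. The result satisfies

$$|\cdot|_S^2\le P\le8M_1|\cdot|_S^2+|\cdot|_J^2/(2n_1).$$

If it excludes an index of $J$, remove that index and restart. This happens at most $n_1$ times. Otherwise $|\cdot|_J^2\le n_1P$, and so $P\le16M_1|\cdot|_S^2$. □

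**Proof of Lemma 2:** We construct the input of Lemma 6 and then compute the cost of guessing it.

*Step 1: a subsample.* Draw $n_1=\lceil\gamma^{-7}d\rceil$ points independently from $\mu$, and relabel them $z_1,\dots,z_{n_1}$. Let $S$ index those outside $R$, and put $\hat\beta=(\sqrt\beta+\gamma)^2$. With probability at least $1/2$, all of the following hold:

$$|S^c|\le4\gamma n_1,\qquad\Big\|\frac1{n_1}\sum z_iz_i'-\mathrm{Id}\Big\|_F^2\le10\gamma^7d, \tag{4}$$

$$\frac1{n_1}\sum_{i\in S^c}|v'z_i|\le\sqrt{\hat\beta}\,\|v\|\quad\text{for all }v, \tag{5}$$

$$\mu\Big\{z\notin R:zz'\not\preceq\sum_{i\in S}z_iz_i'\Big\}\le\gamma^6 . \tag{6}$$

For (4), use Chebyshev's inequality and the fact that the expected squared norm is at most $d^2/n_1$. For (5), symmetrization and contraction bound the expected uniform deviation over unit $v$ by $4\sqrt{d/n_1}$. For (6), add one more draw. Among the draws outside $R$, at most $2d$ have leverage above $1/2$, and a draw with leverage at most $1/2$ has $zz'$ dominated by the sum over the others. By exchangeability, the left side of (6) has mean at most $2d/n_1$.

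*Step 2: the subspace.* Let $U_0$ be spanned by the eigenvectors of $n_1^{-1}\sum z_iz_i'$ with eigenvalues in $[1/2,2]$. By (4), its codimension is at most $40\gamma^7d$.

By (5) and $\min(s^2,t^2)\le|st|$, Lemma 5 applies to mass $1/n_1$ on each index of $S^c$, with $P=h^2\|v\|^2$ and $\varepsilon=\hat\beta/h^2$. It gives weights $\chi_1$ on $S^c$ with

$$\frac1{n_1}\sum\chi_{1i}=O(\hat\beta h^{-2}),\qquad|v|_{1_{S^c}-\chi_1}^2=O(h^2)\|v\|^2 .$$

Apply (R2), with $\eta=h^2$, to the projections on $U_0$ of $\sqrt{\chi_{1i}/n_1}\,z_i$. The nonzero coefficients form a set $H$ of size $O(\hat\beta h^{-6}d)$. Put

$$U=\{u\in U_0:u'z_i=0\text{ for }i\in H\}.$$

On $U$ we have $|u|_{\chi_1}^2\le h^2\|u\|^2$. Hence

$$\|u\|^2/4\le|u|_S^2\le2\|u\|^2,\qquad|u|_{S^c}^2\le f|u|_S^2,$$

where $f$ is an absolute constant times $h^2$. The space $V$ of Lemma 6 has dimension $k=O(\hat\beta h^{-6}d)$.

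*Step 3: a random subset of $S$.* Let $G_0$ contain each index independently with probability $q=hd/n_1$. By (4), $G_0\subset S$ with probability at least $e^{-5h\gamma d}$. Condition on this event, and put $\varepsilon=\hat\beta h^{-7}\log^2(1/h)$. With probability $1-o(1)$ we have $|G_0|\le2hd$ and the two bounds (7) and (8) below.

First, consider the sets $E=\{i\in S:|v'z_i|>t\}$ with $v\in V$ and $t\ge0$. They are determined by the signs of $2n_1$ linear functions of $k+1$ variables. So there are at most $\exp O(\hat\beta h^{-6}d\log(1/h))$ of them. If $|E|\ge\varepsilon n_1$, Chernoff's bound shows that $|E\cap G_0|<q|E|/2$ has probability at most $e^{-\varepsilon hd/8}$. Hence, for all these sets,

$$\frac{|E|}{n_1}\le\frac{2|E\cap G_0|}{hd}+\varepsilon . \tag{7}$$

Second, for all unit $u\in U$ and all powers of two $L\in[2,2\gamma^{-2}]$,

$$\#\{i\in G_0:|u'z_i|\ge L\}=O(dL^{-2}\log L). \tag{8}$$

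We prove this by the variational method, as in Zhivotovskiy (2024). Let $\Phi_u=N(u,s^2\mathrm{Id})$ on $U$, with $s^2=L^2/(16d\log L)$. Put

$$\phi_i(v)=1\{|v'z_i|\ge L\},\qquad X(v)=\sum_{i\in G_0}\phi_i(v)-2q\sum_{i\in S}\phi_i(v).$$

For each $v$ we have $Ee^{X(v)}\le1$. So $\Phi_0(e^X)\le d$ with probability at least $1-1/d$. On this event the entropy inequality gives $\Phi_u(X)\le1/(2s^2)+\log d$ for all unit $u$.

Now $\Phi_u(\phi_i)\ge1/2$ when $|u'z_i|\ge L$. Also $\Phi_u(\phi_i)\le1\{|u'z_i|\ge L/2\}+2L^{-2}$ for every $i$. Since $|u|_S^2\le2$, the second bound gives $q\sum_S\Phi_u(\phi_i)\le10hd/L^2$, and (8) follows.

*Step 4: the weights.* Summing (8) over $L$ gives, for unit $u\in U$,

$$\frac1{hd}\sum_{i\in G_0}\min\{(u'z_i)^2,\gamma^{-4}\}\le M_0,$$

where $M_0$ is an absolute constant times $h^{-1}\log^2(1/h)$. Since $M_0/\varepsilon\le\gamma^{-4}$, Lemma 5 applies on $U$ with $P=M_0\|u\|^2$. Let $T\subset G_0$ be the set where its function exceeds $1/2$, and put $g=q^{-1}1_{G_0\setminus T}$. Then

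$$|T|=O(\varepsilon hd),\qquad|u|_g^2=O(M_0)\|u\|^2\quad(u\in U).$$

Inequality (7) holds for $G_0\setminus T$, with $\varepsilon$ replaced by some $\varepsilon_1=O(\varepsilon)$. Integrating it over $t^2\in[0,y]$ gives

$$\frac1{n_1}\sum_{i\in S}\min\{(v'z_i)^2,y\}\le2|v|_g^2+\varepsilon_1y\qquad(v\in V).$$

Thus Lemma 5 applies on $V$, modulo the kernel of $|\cdot|_S$, with $P=4|v|_g^2+|v|_S^2/(4c_0)$ and $2\varepsilon_1$ in place of $\varepsilon$. It gives weights $\chi_2$ on $S$ with

$$\frac1{n_1}\sum\chi_{2i}=O(\varepsilon),\qquad|v|_{1_S-\chi_2}^2\le4c_0|v|_g^2+|v|_S^2/4\quad(v\in V). \tag{9}$$

For $i\in S$, form a vector with three blocks: the projection of $z_i$ on $U$; the values $v'z_i$ over a $\langle\cdot,\cdot\rangle_S$-orthonormal basis of $V$ modulo that kernel; and the number 1. Let $\xi_i$ be this vector times $\sqrt{\chi_{2i}/n_1}$. Then $\|\sum\xi_i\xi_i'\|\le4$ and $\sum\|\xi_i\|^2=O(\varepsilon d)$.

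Apply (R2) with $\eta=1/4$, and put $j_i=\lceil s_i\chi_{2i}\rceil$. Only $O(\varepsilon d)$ of these integers are nonzero. The three blocks give

$$|u|_j^2\le5\|u\|^2\ \ (u\in U),\qquad|v|_{\chi_2}^2-\tfrac14|v|_S^2\le|v|_j^2\le3|v|_S^2\ \ (v\in V),\qquad\sum j_i\le3n_1 .$$

Together with (9), this shows that $c=8c_0g+2j$ satisfies the hypotheses of Lemma 6, with $M=O(M_0)$ and $M_1=O(1/q)$. The condition $1000Mf\le1$ holds because $h$ is small.

*Step 5: the cost.* Given the subsample and $G_0$, the pair $(U,c)$ is determined by $H$, $T$ and $j$. There are $\exp O(\varepsilon d\log(1/h))$ choices for these. Choosing them at random costs at most $h^{-8}(\beta+\gamma^2)$. Adding the cost $5h\gamma$ of $G_0\subset S$ gives a total below $6h\gamma+h^{-8}\beta$.

Let $Q$ be $n_1/d$ times the matrix of the form given by Lemma 6. Then (i) follows from (6), and (ii) follows from $16M_1n_1/d\le\gamma^{-15}$. □

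**Proof of Lemma 3:** Choose, in this order,

$$\xi_0=400\zeta^{-3/2},\qquad\xi_1=32\xi_0/\zeta,\qquad\sigma(\zeta)=1/\xi_1,\qquad\omega=2(B+1)/s,$$

$$\eta=\frac\zeta{2000\,\omega},\qquad L=e^{\xi_1^2\omega/2},\qquad\kappa=\frac{\zeta^3}{10^6\omega^2L^2}.$$

*Step 1: splitting the measure.* For a probability $\lambda$, write $\Sigma=\Sigma_\lambda$ and $W=(\Sigma+\eta\,\mathrm{Id})^{-1/2}$. Call $\lambda$ *regular* if

$$\Big\|W\int(\phi-\lambda(\phi))\,zz'\,d\lambda\;W\Big\|_F^2\le\kappa d\quad\text{whenever }|\phi|\le1. \tag{10}$$

Start with $\lambda=\nu$, and maximize the left side of (10) by (R3). If the value found is below $\kappa d/2$, stop; then $\lambda$ is regular, except with negligible probability. Otherwise multiply $\lambda$ by $1\pm(\phi-\lambda(\phi))/2$, with a fair random sign, and repeat.

A split changes $\log\det(\Sigma+\eta\,\mathrm{Id})$ by $\log\det(\mathrm{Id}\pm D)$, where $\|D\|<1$ and $\|D\|_F^2\ge\kappa d/8$. The expected change is therefore at most $-\kappa d/16$. Since $\operatorname{tr}\Sigma\le d$, this log determinant lies between $d\log\eta$ and $d\log(1+\eta)$. So the expected number of splits is at most $16\kappa^{-1}\log(1+1/\eta)$.

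Allow at most $j=\lceil64(\kappa\zeta)^{-1}\log(1+1/\eta)\rceil$ splits. Then $\lambda\le2^j\nu$, and the limit cuts the process short with probability at most $\zeta/4$. The measures form a martingale, so the final one has $E\lambda=\nu$. Hence, with probability at least $\zeta/4-o(1)$, it is regular and

$$\lambda(I)-\alpha_1\lambda(|w'z|<1)\ge\zeta/2 . \tag{11}$$

*Step 2: a frequency.* Draw $\xi$ with density $2(1-\xi/\xi_1)/\xi_1$ on $[0,\xi_1]$. Then

$$E\cos(\xi t)=\Big(\frac{\sin(\xi_1t/2)}{\xi_1t/2}\Big)^2 .$$

This is nonnegative for all $t$, and at least $1/2$ for $|t|\le\sigma(\zeta)$. By (11), $c_*=\lambda(\cos(\xi w'z))$ has mean at least $\zeta/4$. So $c_*\ge\zeta/8$ and $\xi\ge\xi_0$ with probability at least $\zeta/16$. Guess, at cost $o(1)$, a number $c$ with $c_*\le c\le c_*+1/d$.

*Step 3: removing noise from a rough copy of $w$.* Let $\Gamma=(\omega/d)(\mathrm{Id}+\Sigma/\omega)^{-1}$. Then $\Gamma\preceq(\omega/d)\mathrm{Id}$ and $\Gamma\preceq(\omega^2/d)W^2$. Suppose for the moment that we hold $u=w+g$, with $g\sim N(0,\Gamma)$. Put $k(z)=\exp(\xi^2z'\Gamma z/2)\le L$, and define

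$$m(u)=\xi^{-1}\int k(z)\sin(\xi u'z)\,z\,d\lambda,\qquad\hat w=u-W^2m(u)/c .$$

With $D(g)=m(w+g)-c\Sigma g$ we have $\hat w-w=\eta W^2g-W^2D(g)/c$. Since $W\Sigma W\preceq\mathrm{Id}$,

$$\int((\hat w-w)'z)^2d\lambda\le2\eta^2\|Wg\|^2+2c^{-2}\|WD(g)\|^2 . \tag{12}$$

The first term has mean at most $2\eta\omega$.

For the second, we use that $\|W\int\phi z\,d\lambda\|\le\sup|\phi|$ for every function $\phi$. The factor $k(z)$ makes $ED(g)=\xi^{-1}\int\sin(\xi w'z)z\,d\lambda$. So $\|W\,ED(g)\|\le1/\xi_0$.

The Jacobian of $D$ is $\int(\phi_g-c)zz'\,d\lambda$, where $\phi_g=k(z)\cos(\xi u'z)$. The Gaussian Poincaré inequality and (10) give

$$E\|W(D-ED)\|^2\le\frac{\omega^2}d\,E\Big\|W\int(\phi_g-c)zz'\,d\lambda\;W\Big\|_F^2\le2\omega^2\big\{L^2\kappa+E(\lambda(\phi_g)-c)^2\big\}.$$

The variable $\lambda(\phi_g)$ has mean $c_*$. By the Poincaré inequality again, its variance is at most $\omega^2\xi_1^2L^2/d$.

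With our constants, (12) therefore has mean at most $\zeta/200$. So it is at most $\zeta/100$ with probability at least $1/2$.

In that event, $|(\hat w-w)'z|\ge1/4$ on a set of $\lambda$-mass at most $\zeta/4$. Outside that set, $F=\{|\hat w'z|\le1/2\}$ contains every clean point and no point with $|w'z|\ge1$. By (11),

$$\lambda(I\cap F)-\alpha_1\lambda(F)\ge\zeta/4 .$$

Hence $\nu_1=\lambda(\cdot\mid F)$ satisfies $\nu_1(I)\ge\alpha_1$ and $\nu_1\le2^{j+2}\zeta^{-1}\nu\le C_1\nu$.

*Step 4: the cost.* The procedure does not know $w$, and draws $u$ from $N(0,(\omega/d)\mathrm{Id})$ instead. The Kullback–Leibler divergence of $N(w,\Gamma)$ from this law is at most

$$\frac{d\|w\|^2}{2\omega}+\frac12\log\det(\mathrm{Id}+\Sigma/\omega)\le\frac{(B+1)d}{2\omega}=\frac{sd}4 .$$

So an event of probability at least $1/2$ under $N(w,\Gamma)$ has probability at least $e^{-sd/2}/4$ under the law used. Steps 1 and 2 cost $o(1)$. □

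**Proof of Lemma 4:** Draw $j=\lceil sd\rceil$ points $u_1,\dots,u_j$ independently from $\pi$, and put $\phi(z)=(jd)^{-1}\sum_k(u_k'z)^2$. Then $\mu(\phi)=1$.

For each $E$, $\mu(\phi1_E)$ is an average of $j$ independent variables in $[0,1]$ with mean $\pi^*(E)$. The density of $\pi^*$ is at most $\Lambda$, and $(u_k'z)^2\le d^2$. Hence $E\mu(\phi^2)\le\Lambda+d/j\le\Lambda+s^{-1}$.

So with probability at least $1/2$ we have $\mu(\phi^2)\le4(\Lambda+s^{-1})$, and $|\mu(\phi1_E)-\pi^*(E)|\le s$ for $E=I$ and $E=R$. Truncating $\phi$ at $4s^{-1}(\Lambda+s^{-1})$ then removes mass at most $s$. The normalized truncated measure is the required $\nu$.

Drawing the points from $\mu$ instead of $\pi$ divides the probability of success by at most $\Lambda^j$. □
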